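\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}

\title{A Short Proof of Privacy Amplification by Decentralization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model is trained by passing it from user to user at random, each
participant learns much less about the others than a local privacy analysis
suggests. Cyffers and Bellet quantified this gain for stochastic gradient
descent on the complete graph, using privacy amplification by iteration. In
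this work, we give a short, self-contained proof of their theorem that does
not follow the dynamics at all. We reveal every iterate to the observer. Each
step is then a Gaussian mixture in which a single component depends on the
protected user, and one integration by parts bounds its privacy loss. For
three or more users, we obtain the original constants on the whole parameter
range to which the original argument applies. The printed statement omits this
range. We show that it is false without one, and that two users need a smaller
range, which we also cover. The proof uses neither convexity, smoothness nor a
bound on the step size, and it also yields a guarantee for walks of any length
with no logarithmic factor in the number of users.
\end{abstract}

\section{INTRODUCTION}

In fully decentralized learning, users keep their data and exchange model
updates directly with their peers. These updates leak information, so they are
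perturbed with noise. Local differential privacy (LDP) calibrates the noise
against an adversary who sees every message together with its author, which is
far more than any participant sees. \citet{CB22} introduced \emph{network
differential privacy} to account for this gap. Their main result for learning
(Theorem~4 therein) concerns noisy stochastic gradient descent (SGD) driven by
a hidden random walk on the complete graph with $n$ users. For long enough
walks, it improves on LDP by a factor $\sqrt n$, up to a logarithm. This
theorem is the subject of the present paper.

\textbf{Related work.}
The original proof follows each contribution of a user until the token reaches
the observer. It rests on amplification by iteration \citep{FMTT18}, which
requires nonexpansive gradient steps and is proved by an induction on shifted
R\'enyi divergences. The resulting bound is averaged over the random travel
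time by weak convexity of the R\'enyi divergence, and then composed over
contributions. The extensions to general graphs \citep{CBU24} and to $f$-DP
\citep{Li25} keep this plan. Other proofs of amplification by iteration
\citep{BBGG19,BSA24} can replace its first ingredient, but leave the others in
place.

A second line of work analyzes \emph{centralized} noisy SGD through
amplification by subsampling \citep{BST14,Abadi16,BBG18,WBK19,MTZ19}. Our
proof belongs to this line. \citet{CB22} themselves use subsampling, on whole
stretches of the walk, for sums and histograms. They also observe that their
SGD iterates are those of a centralized algorithm, but use this only to bound
the optimization error. For random-walk SGD, \citet{CWX26} exploit the
subsampling of records within a client.

\textbf{Our contributions.}
We show that \emph{the theorem needs only the secrecy of the token's holder,
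and not that of its value}. Once all values are public, privacy can be
accounted for one step at a time. Amplification by iteration, contractivity,
travel times and weak convexity all leave the proof. What remains is one
inequality for Gaussian mixtures, which we prove directly instead of quoting a
subsampling theorem. Apart from calculus, the argument uses only the
inequalities of Jensen, H\"older and Hoeffding. It applies to nonconvex losses
and removes a factor $\sqrt{\ln n}$ from the bound. We also identify a
hypothesis that is missing from the printed theorem, and prove that it cannot
be dropped.

\textbf{Paper outline.}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:complete} states
and discusses the results, and Section~\ref{sec:persp} lists open questions.
Appendix~\ref{app:main} contains the entire proof of the main theorem. The
other appendices prove the complementary results.

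\section{NETWORK DP AND THE HIDDEN WALK}
\label{sec:model}

We work in the model of \citet[Section~4]{CB22}. Each user
$u\in V=\{1,\dots,n\}$, with $n\ge2$, owns a dataset $D_u$ and follows the
protocol. We write $D\sim_u D'$ if two collections of datasets agree except at
$u$. A token is updated $T$ times, by holders $u_1,\dots,u_T$ drawn
independently and uniformly from $V$. The path is hidden: a holder learns
neither where the token came from nor where it goes next. The \emph{view}
$\mathcal O_v(D)$ of user $v$ consists of the token values that $v$ receives
and sends. Our upper bounds also allow $v$ to know the times of these visits.

\begin{defn}[Network DP, \citealp{CB22}]
An algorithm is $(\eps,\delta)$-network DP if
\[
\Pro(\mathcal O_v(D)\in S)\le e^{\eps}\,\Pro(\mathcal O_v(D')\in S)+\delta
\]
whenever $u\neq v$, $D\sim_u D'$ and $S$ is measurable.
\end{defn}

\section{WALK ON THE COMPLETE GRAPH}
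\label{sec:complete}

\subsection{Private SGD}

In Algorithm~\ref{alg:sgd}, the token is a point of a closed convex set
$\W\subseteq\R^d$, and $\Pi_\W$ is the projection onto this set. Our only
assumption on the losses is that $\|\nabla f(\cdot\,;D_u)\|\le L$ on $\W$ for
every possible dataset $D_u$. The original theorem further assumes that they
are convex and $\beta$-smooth and that $\eta\le2/\beta$.

\begin{algorithm}[ht]
\caption{Noisy SGD along a hidden walk \citep[Algorithm~4]{CB22}.}
\label{alg:sgd}
\begin{algorithmic}[1]
\STATE Fix $\tau_0\in\W$ and set $\sigma^2=8L^2\ln(1.25/\delta)/\eps^2$
\FOR{$t=1$ to $T$}
\STATE Draw $u_t$ uniformly from $V$, and $Z_t\sim\N(0,\sigma^2I_d)$
\STATE $\tau_t\leftarrow
\Pi_\W\big(\tau_{t-1}-\eta(\nabla f(\tau_{t-1};D_{u_t})+Z_t)\big)$
\ENDFOR
\STATE \textbf{return} $\tau_T$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Theorem~4 of \citealp{CB22}, with its range made explicit]
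\label{thm:main}
Let $\eps,\hat\delta\in(0,1)$ and $\delta\in(0,1/2)$. Put
$\ell=\ln(1/\delta)$ and
\[
N_u=\frac Tn+\sqrt{\frac{3T}{n}\ln(1/\hat\delta)},\qquad
q=\max\Big(\frac{2N_u\ln n}{n},\,2\ell\Big),\qquad
\eps'=\frac{\eps\sqrt{2q\ell}}{\sqrt{\ln(1.25/\delta)}}.
\]
If $n\ge3$ and $\eps'\le2\ell$, then Algorithm~\ref{alg:sgd} is
$(\eps',\delta+\hat\delta)$-network DP. The same holds if $n=2$ and
$\eps'\le\max(1,3\ell/4)$.
\end{thm}

\begin{proof}[Sketch of proof]
Give the observer $v$ its own visit times and all $T$ noisy gradients. At any
step not taken by $v$, the current iterate is known and the holder is uniform
among the $n-1$ other users. The next noisy gradient is therefore a mixture of
$n-1$ Gaussians, and changing $D_u$ moves only one of them. This costs
$O(\alpha L^2/(\sigma^2n^2))$ in R\'enyi divergence at the relevant order
$\alpha$, and the costs add up over the steps. See Appendix~\ref{app:main} for
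the complete proof.
\end{proof}

\subsection{Range of Validity and Longer Walks}

No upper bound on $\eps'$ appears in the printed theorem, but its proof uses
one. It chooses the R\'enyi order
$\alpha=\sigma\sqrt\ell/(L\sqrt q)=4\ell/\eps'$ and requires $\alpha>2$, which
is exactly the condition $\eps'<2\ell$. For $n\ge3$,
Theorem~\ref{thm:main} thus covers every case to which that argument applies.
Neither of our two restrictions can be dropped (see Appendix~\ref{app:lower}).

\begin{prop}
\label{prop:lower}
For linear losses on $\W=\R$, the conclusion of Theorem~\ref{thm:main} fails
\begin{enumerate}
\item[(i)] for any fixed $n,\eps,\delta,\hat\delta$ with
$\delta+\hat\delta<1$, once $T$ is large enough;
\item[(ii)] for $n=2$ and some choice of parameters with $\eps'=\ell$.
\end{enumerate}
\end{prop}

The reason for (i) is that the privacy loss eventually grows like $T$, whereas
$\eps'$ grows like $\sqrt T$. With a linear term added, our argument gives a
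bound for all $n$ and $T$ (see Appendix~\ref{app:all}).

\begin{thm}
\label{thm:all}
Let $n\ge2$, $T\ge1$, $\eps\in(0,1)$ and $\delta\in(0,1/2)$.
Algorithm~\ref{alg:sgd} is $(\eps'',\delta)$-network DP with
\[
\eps''=\frac{2\eps\sqrt T}{n-1}+\eps^2+\frac{2\eps^2T}{(n-1)^2\ln(1/\delta)}.
\]
\end{thm}

For comparison, $\eps'$ is at least of order
$\eps\sqrt{T\ln n}/n+\eps\sqrt\ell$. The factor $\sqrt{\ln n}$ and the extra
failure probability $\hat\delta$ are therefore unnecessary.

\subsection{Discussion}

Since the proof publishes all iterates, colluding users gain little. Against a
coalition of $c$ honest-but-curious users other than $u$, we condition on the
times at which each of them holds the token. The remaining steps are mixtures
of $n-c$ Gaussians, so Theorem~\ref{thm:all} holds with $n-c$ in place of
$n-1$. The original analysis gives the guarantee of a network of $n/c$ users.

The same reduction applies to sums and histograms on the complete graph, with
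any local randomizer, provided that a contribution does not depend on its
author's private visit count (Appendix~\ref{app:sum}). We do not reprove the
summation theorem of \citet{CB22} for contributions that depend on this count,
nor their results on the ring.

\section{PERSPECTIVES}
\label{sec:persp}

Our argument uses the fact that the next holder is hidden and independent of
the past. When identities are disclosed, or when the graph is sparse, this
fails and amplification by iteration remains the natural tool. It would be
interesting to know how fast a walk must mix for a step-by-step analysis to
remain possible, and whether the logarithm in the bound of \citet{CBU24} can
then be removed as well.

\begin{thebibliography}{99}

\bibitem[Abadi et~al.(2016)]{Abadi16}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar and
L.~Zhang (2016). Deep learning with differential privacy. In \emph{CCS}.

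\bibitem[Balle et~al.(2018)]{BBG18}
B.~Balle, G.~Barthe and M.~Gaboardi (2018). Privacy amplification by
subsampling: Tight analyses via couplings and divergences. In \emph{NeurIPS}.

\bibitem[Balle et~al.(2019)]{BBGG19}
B.~Balle, G.~Barthe, M.~Gaboardi and J.~Geumlek (2019). Privacy amplification
by mixing and diffusion mechanisms. In \emph{NeurIPS}.

\bibitem[Bassily et~al.(2014)]{BST14}
R.~Bassily, A.~Smith and A.~Thakurta (2014). Private empirical risk
minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}.

\bibitem[Bok et~al.(2024)]{BSA24}
J.~Bok, W.~Su and J.~M. Altschuler (2024). Shifted interpolation for
differential privacy. arXiv:2403.00278.

\bibitem[Canonne et~al.(2020)]{CKS20}
C.~Canonne, G.~Kamath and T.~Steinke (2020). The discrete Gaussian for
differential privacy. In \emph{NeurIPS}.

\bibitem[Chen et~al.(2026)]{CWX26}
Y.~Chen, C.~Wang and X.~Xia (2026). Statistical inference for differentially
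private decentralized stochastic gradient descent with random walk
communication. arXiv:2612.31823.

\bibitem[Chourasia et~al.(2021)]{CYS21}
R.~Chourasia, J.~Ye and R.~Shokri (2021). Differential privacy dynamics of
Langevin diffusion and noisy gradient descent. In \emph{NeurIPS}.

\bibitem[Cyffers and Bellet(2022)]{CB22}
E.~Cyffers and A.~Bellet (2022). Privacy amplification by decentralization. In
\emph{AISTATS}. arXiv:2012.05326.

\bibitem[Cyffers et~al.(2024)]{CBU24}
E.~Cyffers, A.~Bellet and J.~Upadhyay (2024). Differentially private
decentralized learning with random walks. In \emph{ICML}. arXiv:2402.07471.

\bibitem[Dwork et~al.(2010)]{DRV10}
C.~Dwork, G.~N. Rothblum and S.~Vadhan (2010). Boosting and differential
privacy. In \emph{FOCS}.

\bibitem[Feldman et~al.(2018)]{FMTT18}
V.~Feldman, I.~Mironov, K.~Talwar and A.~Thakurta (2018). Privacy
amplification by iteration. In \emph{FOCS}. arXiv:1808.06651.

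\bibitem[Klartag and Ordentlich(2024)]{KO24}
B.~Klartag and O.~Ordentlich (2024). The strong data processing inequality
under the heat flow. arXiv:2406.03427.

\bibitem[Li et~al.(2025)]{Li25}
X.~Li, B.~Su, C.~Wang, Q.~Long and W.~Su (2025). Mitigating privacy--utility
trade-off in decentralized federated learning via $f$-differential privacy. In
\emph{NeurIPS}. arXiv:2510.19934.

\bibitem[Mironov(2017)]{Mir17}
I.~Mironov (2017). R\'enyi differential privacy. In \emph{CSF}.

\bibitem[Mironov et~al.(2019)]{MTZ19}
I.~Mironov, K.~Talwar and L.~Zhang (2019). R\'enyi differential privacy of the
sampled Gaussian mechanism. arXiv:1908.10530.

\bibitem[Verd\'u(2010)]{Ver10}
S.~Verd\'u (2010). Mismatched estimation and relative entropy. \emph{IEEE
Transactions on Information Theory}, 56(8).

\bibitem[Wang et~al.(2019)]{WBK19}
Y.-X. Wang, B.~Balle and S.~Kasiviswanathan (2019). Subsampled R\'enyi
differential privacy and analytical moments accountant. In \emph{AISTATS}.
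arXiv:1808.00087.

\end{thebibliography}

\appendix
\section*{APPENDIX}

\section{Proof of Theorem~\ref{thm:main} (SGD on the Complete Graph)}
\label{app:main}

For positive densities $P,Q$ and $\alpha\ge2$, let
$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int P^\alpha Q^{1-\alpha}$. We use two
standard facts \citep{Mir17,CKS20}.

\emph{Composition.} Let $P,Q$ be laws of a sequence. If the conditional laws
of the $t$-th term have divergence at most $r_t$ for every value of the
earlier terms, then $D_\alpha(P\|Q)\le\sum_t r_t$. To see this, integrate out
the terms from last to first.

\emph{Conversion.} For $z\ge1$ we have $1-1/z\le z/4\le z^{\alpha-1}/4$.
Taking $z=e^{-\xi}P/Q$ gives, for every event $S$ and real $\xi$,
\begin{equation}
\label{eq:convert}
P(S)-e^{\xi}Q(S)\le\int(1-1/z)_+\,P
\le\tfrac14\,e^{(\alpha-1)(D_\alpha(P\|Q)-\xi)}.
\end{equation}

\textbf{One step.}
The following lemma is a subsampled Gaussian bound. Its order of magnitude is
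well known \citep{Abadi16,WBK19}. We give a direct proof, with a constant small
enough to reach $n=3$. It starts from a known de Bruijn identity,
Eq.~\ref{eq:debruijn}, which we rederive: see \citet{Ver10} for relative
entropy, \citet{KO24} for general divergences, and \citet{CYS21} for a use in
privacy.

\begin{lem}
\label{lem:step}
Let $g_0,\dots,g_m\in\R^d$ have pairwise distances at most $\mu>0$, and let
\[
P=\frac1m\sum_{i\ne1}\N(g_i,I_d),\qquad Q=\frac1m\sum_{i\ne0}\N(g_i,I_d).
\]
For $\alpha\ge2$ and $y=(\alpha+1)\mu^2$, we have
$\displaystyle D_\alpha(P\|Q)\le\frac{\alpha\mu^2}{\sqrt2\,m^2}\cdot
\frac{e^y-1}{y}$.
\end{lem}

\begin{proof}
Scale all the means by $s\in[0,1]$. Let $\varphi_i(x)$ be the density of
$\N(sg_i,I_d)$ and let $P,Q$ now denote the corresponding mixtures. Put
$R=P/Q$ and $M(s)=\int R^\alpha Q$. Then $M(0)=1$, and $M\ge1$ by Jensen's
inequality. Define the posterior means
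\[
a=\frac1{mP}\sum_{i\ne1}\varphi_ig_i,\qquad
b=\frac1{mQ}\sum_{i\ne0}\varphi_ig_i .
\]
From $\partial_s\varphi_i=-g_i\cdot\nabla\varphi_i$ and
$\nabla\varphi_i=(sg_i-x)\varphi_i$, we get
$\partial_sP=-\operatorname{div}(Pa)$, $\partial_sQ=-\operatorname{div}(Qb)$
and $\nabla\ln R=s(a-b)$. Integration by parts gives
\begin{equation}
\label{eq:debruijn}
M'(s)=\int\big(\alpha R^{\alpha-1}\partial_sP-(\alpha-1)R^\alpha\partial_sQ\big)
=\alpha(\alpha-1)\,s\int R^\alpha\|a-b\|^2\,Q .
\end{equation}
These operations are valid because $a,b$ are bounded and
$|\ln R|=O(1+\|x\|)$, so that all integrands have Gaussian tails uniformly in
$s$.

Since $\sum_{i\ne0}\varphi_i(g_i-b)=0$, the components shared by $P$ and $Q$
cancel:
\[
mP\,(a-b)=\varphi_0(g_0-b)-\varphi_1(g_1-b).
\]
If $\varphi_0\ge\varphi_1$, the right side equals
$\varphi_1(g_0-g_1)+(\varphi_0-\varphi_1)(g_0-b)$. Its norm is at most
$\mu\varphi_0$, because $b$ is a convex combination of the $g_i$. If
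$\varphi_1\ge\varphi_0$, the norm is likewise at most $\mu\varphi_1$. Hence
\[
R\,\|a-b\|\le\frac\mu mH,\qquad\text{where }H=\max(\varphi_0,\varphi_1)/Q .
\]
Write $\|\cdot\|_p$ for the norm of $L^p(Q)$ and let $\gamma=\alpha+2\ge4$.
For $j=0,1$, convexity of $z\mapsto z^{1-\gamma}$ gives
\[
\int\varphi_j^\gamma Q^{1-\gamma}
\le\frac1m\sum_{i\ne0}\int\varphi_j^\gamma\varphi_i^{1-\gamma}
\le e^{\gamma(\gamma-1)\mu^2s^2/2}.
\]
Adding these two bounds, we find
$\|H\|_\alpha^2\le\|H\|_\gamma^2\le2^{2/\gamma}e^{ys^2}\le\sqrt2\,e^{ys^2}$.
By H\"older's inequality,
$\int R^{\alpha-2}H^2Q\le M^{1-2/\alpha}\|H\|_\alpha^2\le M\|H\|_\alpha^2$.
Eq.~\ref{eq:debruijn} therefore yields
\[
\frac{(\ln M)'(s)}{\alpha-1}\le\frac{\sqrt2\,\alpha\mu^2}{m^2}\,s\,e^{ys^2},
\]
and we integrate over $[0,1]$.
\end{proof}

\textbf{The whole walk.}
Fix $u\ne v$ and $D\sim_uD'$, and put $\mu=2L/\sigma$. Condition on the set
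$B=\{t:u_t=v\}$, whose law does not depend on the data, and let $K=T-|B|$. Let
$P_B$ and $Q_B$ be the conditional laws, under $D$ and $D'$, of the sequence
\[
Y_t=\big(\nabla f(\tau_{t-1};D_{u_t})+Z_t\big)/\sigma,\qquad t=1,\dots,T.
\]
Each $\tau_t$ is a data-independent function of $Y_1,\dots,Y_t$, so the view
of $v$ is a data-independent function of $(B,Y)$.

Now fix $Y_1,\dots,Y_{t-1}$, and hence $\tau_{t-1}$. If $t\in B$, then $Y_t$
has the same law under $D$ and $D'$. If $t\notin B$, then $u_t$ is uniform on
$V\setminus\{v\}$ and independent of the past. The two laws of $Y_t$ are then
those of Lemma~\ref{lem:step} with $m=n-1$: the $g_i$ are the gradients at
$\tau_{t-1}$ divided by $\sigma$, with $g_0$ and $g_1$ coming from $D_u$ and
$D'_u$. By composition,
\begin{equation}
\label{eq:walk}
D_\alpha(P_B\|Q_B)\le\frac{K}{(n-1)^2}\cdot\frac{\alpha\mu^2}{\sqrt2}\cdot
\frac{e^y-1}{y},\qquad y=(\alpha+1)\mu^2 .
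\end{equation}

\textbf{The constants.}
By the definition of $\sigma$, we have $\eps'=2\mu\sqrt{q\ell}$ and
$2\mu^2\ell\le\eps^2<1$. Take $\lambda=2\ell/\eps'\ge1$ and
$\alpha=\lambda+1$. Then $\lambda^2\mu^2q=\ell$, and so
$\lambda\mu^2\le\ell/q\le1/2$.

The variable $K$ is binomial with mean $(n-1)T/n$. By Hoeffding's inequality,
it exceeds its mean by more than $\sqrt{T\ln(1/\hat\delta)/2}$ with
probability at most $\hat\delta$. Thus $K\le(n-1)N_u$ except with probability
$\hat\delta$. It suffices to show that on this event
\begin{equation}
\label{eq:goal}
\lambda D_\alpha(P_B\|Q_B)\le\ell+\ln4 .
\end{equation}
Indeed, Eq.~\ref{eq:convert} then gives $P_B(S)\le e^{\eps'}Q_B(S)+\delta$,
and averaging over $B$ proves the theorem.

Let $n\ge3$. Then $K/(n-1)^2\le qn/(2(n-1)\ln n)\le3q/(4\ln3)<q/\sqrt2$.
Moreover $y=(\lambda+2)\mu^2\le3/2$, so $(e^y-1)/y\le1+0.9y$ (by convexity, it
is enough to check the endpoints). Eq.~\ref{eq:walk} gives
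\[
\lambda D_\alpha(P_B\|Q_B)
\le\ell\,\frac{\lambda+1}{2\lambda}\,(1+0.9y)
\le\ell\Big(\frac{\lambda+1}{2\lambda}+(\lambda-1)\mu^2+2.7\mu^2\Big)
\le\ell+2.7\mu^2\ell,
\]
where the last step uses $\mu^2\le1/(2\lambda)$. As
$2.7\mu^2\ell<1.35<\ln4$, Eq.~\ref{eq:goal} follows.

Let $n=2$. Each mixture is a single Gaussian, so each of the $K\le q/\ln2$
steps costs at most $\alpha\mu^2/2$. Hence
$\lambda D_\alpha(P_B\|Q_B)\le(\ell+\eps'/2)/\ln4$. Since $\ln4>11/8$, this
gives Eq.~\ref{eq:goal} when $\eps'\le\max(1,3\ell/4)$. \qed

\section{Proof of Theorem~\ref{thm:all} (Walks of Any Length)}
\label{app:all}

Keep the notation $\mu,\ell,P_B,Q_B$, and put
\[
\rho=\frac{T\mu^2}{(n-1)^2},\qquad
\lambda=\max\Big(1,\min\Big(\sqrt{\frac{\ell}{2\rho}},\frac1{2\mu^2}\Big)\Big),
\qquad\alpha=\lambda+1 .
\]
Since $\mu^2<1/(2\ln2.5)<0.55$, we have
$y=(\lambda+2)\mu^2\le\max(3\mu^2,\frac12+2\mu^2)<1.65$, and hence
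$(e^y-1)/y\le2\sqrt2$. As $K\le T$, Eq.~\ref{eq:walk} gives
$D_\alpha(P_B\|Q_B)\le2\alpha\rho$ for every $B$. Using $2\mu^2\ell\le\eps^2$,
we get
\[
2\alpha\rho+\ell/\lambda\le4\rho+2\sqrt{2\rho\ell}+2\mu^2\ell\le\eps''.
\]
We conclude by applying Eq.~\ref{eq:convert} with $\xi=\eps''$ and averaging
over $B$. \qed

\section{Proof of Proposition~\ref{prop:lower} (Necessity of the Restrictions)}
\label{app:lower}

Take $\W=\R$, $\tau_0=0$, $f(w;D_u)=-Lw$ and $f(w;D'_u)=Lw$, with zero loss
for all other users. These losses are convex, $L$-Lipschitz and $\beta$-smooth
for every $\beta$. Let $\eta X$ be the sum of the increments made by users
other than $v$ before the last visit to $v$, with $X=0$ if there is no visit.
User $v$ can compute $X$ from the values it receives and sends. Suppose there
are $K_0\le T$ such increments, of which $J$ are made by $u$. Given the path,
$X$ has law $\N(LJ,\sigma^2K_0)$ under $D$ and $\N(-LJ,\sigma^2K_0)$ under
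$D'$.

(i) Except with probability $e^{-\Omega(T)}$, the token visits $u$ at least
$T/(4n)$ times in the first half of the walk and visits $v$ in the second
half. In that case $J\ge T/(4n)$. The event $\{X>0\}$ thus has probability
$1-e^{-\Omega(T)}$ under $D$ and $e^{-\Omega(T)}$ under $D'$. As
$\eps'=O(\sqrt T)$, the claimed guarantee would give
$1\le\delta+\hat\delta+o(1)$, which is false for large $T$.

(ii) Let $n=2$, fix $\hat\delta=\delta$, and let $T\to\infty$ with $\eps$
chosen so that $\eps'=\ell$. This means that $\mu^2q=\ell/4$, where
$q\sim(T/2)\ln2$. Thus $\eps\to0$ and
\[
\mu\sqrt{T/2}\to\Delta:=\sqrt{\ell/(4\ln2)}>0.6\sqrt\ell .
\]
Here $J=K_0$ and $2J/T\to1$ in probability. So $X/(\sigma\sqrt{T/2})+\Delta/2$
converges in law to $\N(\Delta,1)$ under $D$ and to $\N(0,1)$ under $D'$.
Apply the claimed guarantee to the event that this statistic exceeds
$2\sqrt\ell$. With $\bar\Phi$ the standard Gaussian tail, we obtain in the
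limit
\[
\bar\Phi(1.4\sqrt\ell)\le e^{\ell}\,\bar\Phi(2\sqrt\ell)+2\delta\le3e^{-\ell}.
\]
The left side is $e^{-0.98\ell-O(\ln\ell)}$, so this is false when $\delta$ is
small enough. \qed

\section{Sums and Histograms on the Complete Graph}
\label{app:sum}

Suppose that the token is a fixed function of the randomized contributions
made so far, such as their sum or histogram. Suppose also that each
contribution is obtained by applying a common $(\eps,\delta)$-LDP randomizer
to a value that depends only on the holder, its data, the time $t$ and the
token. Condition on $B$ and reveal all randomized contributions, as in
Appendix~\ref{app:main}. A step outside $B$ then has conditional laws
$P=\frac1m\sum_{i\ne1}\nu_i$ and $Q=\frac1m\sum_{i\ne0}\nu_i$, where $m=n-1$
and $\nu_0,\dots,\nu_m$ are output laws of the randomizer. The usual
subsampling estimate \citep{BBG18} replaces Lemma~\ref{lem:step}:
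\[
m\big(P(S)-Q(S)\big)=\nu_0(S)-\nu_1(S)
\le(e^\eps-1)\min_{i\ne0}\nu_i(S)+\delta\le(e^\eps-1)Q(S)+\delta .
\]
Each step is therefore $(\ln(1+\eps_1),\delta/m)$-DP, with
$\eps_1=(e^\eps-1)/m$. By advanced composition \citep{DRV10}, $T$ adaptive
$(\eps_0,\delta_0)$-DP steps are together
$(\eps_0\sqrt{2T\ln(1/\delta')}+T\eps_0(e^{\eps_0}-1),\,T\delta_0+\delta')$-DP
for any $\delta'\in(0,1)$. The protocol is thus
\[
\Big(\eps_1\sqrt{2T\ln(1/\delta')}+T\eps_1^2,\ \frac{T\delta}{n-1}+\delta'\Big)
\text{-network DP}.
\]
When $\eps<1$ and $T\eps_1^2\le\ln(1/\delta')$, the first parameter is
$O(\eps\sqrt{T\ln(1/\delta')}/n)$. For such contributions, this recovers the
rate in Theorem~3 of \citet{CB22}.

\end{document}
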